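# Lovász's Self-Dual Polytopes Give Worst-Case Instances for the Goemans–Williamson Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans and Williamson conjectured in 1995 that strongly self-dual polytopes yield instances on which their MAX CUT algorithm attains a fraction of the semidefinite bound arbitrarily close to $\alpha=.87856\ldots$. The missing step was to find edge weights for which the vertices of the polytope are an optimal solution of the relaxation. We prove the conjecture by giving explicit positive weights for every polytope in Lovász's recursive family. The optimum is unique up to isometry if every step of the recursion has depth at least two. A ratio of at most $\alpha+\epsilon$ occurs in dimension $O(\log\frac1\epsilon)$, while within this family no fixed dimension suffices. In higher dimensions, the bound $\alpha+\epsilon$ holds for a random hyperplane with probability arbitrarily close to one. The argument also determines the vector chromatic number of every generalized Mycielskian. We do not decide whether such weights exist for strongly self-dual polytopes outside the family, and we do not determine the integrality gap of these instances.

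## Introduction

Let $G=(V,E)$ be a graph with non-negative edge weights $w_{uv}$ of total $W_{tot}>0$. The algorithm of Goemans and Williamson [7] for the maximum cut problem (MAX CUT) first solves the relaxation

$$(P)\qquad Z_P^*=\max\ \frac12\sum_{\{u,v\}\in E}w_{uv}(1-x_u\cdot x_v)\quad\text{over unit vectors } x_u .$$

It then cuts the vectors by a random hyperplane through the origin. An edge is cut with probability $\frac1\pi\arccos(x_u\cdot x_v)$. Hence the weight $W$ of the cut satisfies $E[W]\ge\alpha Z_P^*$, where

$$\alpha=\min_{-1<r\le1}R(r),\qquad R(r)=\frac{2\arccos(-r)}{\pi(1+r)}.$$

The minimum is attained at a single point $r^*=.689\ldots$. For the analysis to be tight, an optimal solution must give almost every edge an inner product close to $-r^*$.

Section 4 of [7] proposes a source of such solutions. A polytope $K\subset\mathbb R^n$ is *strongly self-dual with parameter* $r\in(0,1)$ if its vertices are unit vectors and

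$$K=\{y:\ u\cdot y\ge-r\ \text{ for every vertex } u \text{ of } K\}.$$

Equivalently, each vertex has an opposite facet that is orthogonal to it and lies at distance $r$ from the origin, and every facet arises in this way. The *graph* of $K$ joins two vertices when their inner product is $-r$. Lovász [14] introduced these polytopes and constructed a family of them. He starts from a regular odd polygon and repeatedly applies an operation that raises the dimension by one. We call the operation a *lift*. It has an integer *depth* $p\ge1$, and we recall it in Section 1. We call the members of the family *Lovász polytopes*.

For any weights on the graph of $K$, the vertices are a feasible solution of $(P)$, and rounding them yields an $R(r)$ fraction of their value in expectation. Goemans and Williamson noted that $r$ can be brought close to $r^*$. They did not know whether any weights make this solution optimal, and they conjectured that such instances nevertheless drive $E[W]/Z_P^*$ to $\alpha$.

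We prove their conjecture. Every Lovász polytope carries positive weights for which its vertices are optimal (Theorem 2.1). If all depths are at least two, there is no other optimum up to isometry, so the outcome does not depend on how the solver breaks ties. We obtain $E[W]/Z_P^*\le\alpha+\epsilon$ in dimension $O(\log\frac1\epsilon)$ (Theorem 3.1). With a larger dimension, taking the best of any prescribed number of random hyperplanes does not help (Theorem 3.3). Among Lovász polytopes the dimension must tend to infinity as $\epsilon\to0$ (Theorem 3.6).

These results settle a question about one family of instances, and they do not change what is known about the approximability of MAX CUT. Tightness of the analysis was first proved by Karloff [9], with graphs from the Johnson scheme. The solution that he rounds is an average of optimal cuts, so it is not the only optimum. His method was extended by Alon and Sudakov [1] and by Alon, Sudakov and Zwick [2]. Feige and Schechtman [6] showed that the integrality ratio of $(P)$ is $\alpha$, and that even the best hyperplane can be that poor. Khot, Kindler, Mossel and O'Donnell [12] proved that $\alpha$ is optimal under the Unique Games Conjecture, and a recent preprint [15] proves the corresponding NP-hardness outright. None of these works uses the polytopes proposed in [7].

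The closest earlier work on the polytopes is of two kinds. Katz [10] and Katz, Mémoli and Wang [11] relate them to subsets of the sphere that locally minimize the diameter. Csonka and Simonyi [4] express the theta number of the complement of a Mycielskian through that of the original graph. The Mycielskian is the graph produced by a lift of depth two. Our proof of optimality uses the dual of $(P)$, and our proof of uniqueness follows Connelly's method of positive semidefinite stresses [3]. The new ingredient is an explicit stress for lifts of every depth. We obtain it from the density that is invariant in Poncelet's theorem (see King [13]).

Section 1 constructs the polytopes, and Section 2 gives the weights and proves optimality. Section 3 analyzes the rounding. Section 4 extends the argument to arbitrary graphs, and Section 5 lists open problems.

## 1 The Polytopes

The construction in this section is due to Lovász [14]. We include proofs because we need a particular parametrization.

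### 1.1 A polygon on the circle

Fix $0<r<\rho\le1$. Let $B=\mathrm{diag}(\rho,1)$, let $z(\phi)=(\cos\phi,\sin\phi)$, and write $z^\perp$ for $z$ rotated counterclockwise by a right angle. Define

$$D(\phi)=\sqrt{\|Bz(\phi)\|^2-r^2}=\sqrt{\rho^2-r^2+(1-\rho^2)\sin^2\phi}>0 .$$

Since $Bz(\phi)\cdot z(\phi)\ge\rho>r$, the unit vectors $y$ with $Bz(\phi)\cdot y\ge r$ form an arc that has $z(\phi)$ in its interior. This arc is shorter than a semicircle. Let its endpoints have angles $\phi^-<\phi<\phi^+$. Explicitly,

$$\phi^\pm=\arg Bz(\phi)\pm\arccos\big(r/\|Bz(\phi)\|\big),\tag{1}$$

where the argument is taken within $\pi/2$ of $\phi$. As $B$ is symmetric, the maps $\phi\mapsto\phi^+$ and $\phi\mapsto\phi^-$ are inverse to each other.

**Lemma 1.1** *We have*

$$Bz(\phi^\pm)=r\,z(\phi)\pm D(\phi^\pm)\,z(\phi)^\perp.\tag{2}$$

*Moreover, if $t(\phi)=\int_0^\phi d\psi/D(\psi)$, then $t(\phi^+)-t(\phi)$ does not depend on $\phi$.*

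**Proof.** By (1),

$$Bz(\phi)=r\,z(\phi^\pm)\mp D(\phi)\,z(\phi^\pm)^\perp .$$

Applying this identity at $\phi^+$ and at $\phi^-$ gives (2). Differentiating $z(\phi)\cdot Bz(\phi^+)=r$ and using both identities gives $D(\phi^+)-D(\phi)\,\frac{d\phi^+}{d\phi}=0$. Thus $t(\phi^+)-t(\phi)$ has derivative zero. ∎

Let $\phi_0\in(0,\pi/2)$ be given by

$$\sin^2\phi_0=\frac{\rho-r}{1+\rho}.$$

Then $Bz(-\phi_0)\cdot z(\phi_0)=r$, so $(-\phi_0)^+=\phi_0$. Define $\phi_i$ for all integers $i$ by $\phi_{i+1}=\phi_i^+$. By Lemma 1.1,

$$t(\phi_i)=(2i+1)\,t(\phi_0).\tag{3}$$

**Lemma 1.2** *For every $\rho\in(0,1]$ and every integer $p\ge1$, there is exactly one $r=r(\rho,p)\in(0,\rho)$ for which $\phi_p=\pi/2$. It satisfies $\rho-r\le\pi/(2p)$.*

**Proof.** The angle $\phi^+$ increases with $\phi$ by Lemma 1.1, and decreases with $r$ by (1). The angle $\phi_0$ also decreases with $r$. So $\phi_p$ is a continuous and strictly decreasing function of $r$. By (1), it tends to $0$ as $r\to\rho$, while $\phi_p\ge\phi_1>\pi/2$ for small $r$. This gives existence and uniqueness.

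Finally, $Bz(\phi)\cdot(z(\phi)-z(\phi^+))\ge\rho-r$ and $\|Bz(\phi)\|\le1$. Hence each step has length at least $\rho-r$, and $p$ steps fit inside $[0,\pi/2]$. ∎

From now on let $r=r(\rho,p)$, and write

$$z_i=z(\phi_i)=(s_i,\sigma_i),\qquad D_i=D(\phi_i).$$

Equation (3) and the symmetries of $D$ give

$$\phi_{-1-i}=-\phi_i,\qquad \phi_{2p-i}=\pi-\phi_i,\qquad \phi_{i+2p+1}=\phi_i+\pi .$$

So the $z_i$ are $4p+2$ points in cyclic order on the circle. Two of them satisfy $Bz_i\cdot z_j=r$ exactly when they are consecutive. For $0\le i\le p$ put

$$h_i=(-1)^{p-i}\sigma_i .$$

These numbers are nonzero and alternate in sign. Also $h_p=1$, $s_p=0$, and $s_i>0$ for $0\le i<p$.

### 1.2 Lifting a polytope

Let $K_0\subset\mathbb R^n$ be strongly self-dual with parameter $\rho$. Its *lift of depth $p$* is the convex hull $K\subset\mathbb R^{n+1}$ of the unit vectors

$$u_{i,v}=(s_iv,\ h_i),\qquad 0\le i\le p,\quad v\text{ a vertex of }K_0 .$$

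We call $i$ the *level* of $u_{i,v}$. All points of level $p$ coincide with the *apex* $(0,1)$.

**Theorem 1.3** [Lovász] *The lift $K$ is strongly self-dual with parameter $r(\rho,p)$. Its graph joins the apex to every vertex of level $p-1$. For $i,j<p$, it joins $u_{i,v}$ to $u_{j,v'}$ exactly when $v,v'$ are adjacent and either $|i-j|=1$ or $i=j=0$.*

**Proof.** Let $\Pi$ be the polygon whose vertices are the $z_j$ with $j\equiv p \pmod 2$. By the symmetries above, these vertices are the points $(\pm s_i,h_i)$ for $0\le i\le p$.

For such a $j$, we have $-z_j=z_k$, where $k=j+2p+1$ has the opposite parity. The inequality $Bz_j\cdot q\ge-r$ is therefore $Bz_k\cdot q\le r$. This inequality defines the side $z_{k-1}z_{k+1}$ of $\Pi$, and every side arises in this way. Hence

$$\Pi=\{(s,h):\ h_ih-\rho s_i|s|\ge-r\ \text{ for }0\le i\le p\}.\tag{4}$$

Let $\|y\|_0=\min\{\lambda\ge0:y\in\lambda K_0\}$. We claim that

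$$K=\{(y,h):(\|y\|_0,h)\in\Pi\}.\tag{5}$$

The right side is convex by (4), and it contains every $u_{i,v}$. Conversely, write $(\|y\|_0,h)$ as a convex combination of vertices $(a_j,b_j)$ of $\Pi$, with coefficients $\lambda_j$. Then $\|y\|_0\le\sum_j\lambda_j|a_j|$. So $(y,h)=\sum_j\lambda_j(|a_j|y',b_j)$ for some $y'\in K_0$, and this point lies in $K$.

Self-duality of $K_0$ says that $\min_v v\cdot y=-\rho\|y\|_0$. Thus $u_{i,v}\cdot(y,h)\ge-r$ holds for all $i$ and $v$ if and only if $h_ih-\rho s_i\|y\|_0\ge-r$ for all $i$. By (4) and (5), this means $(y,h)\in K$. So $K$ is strongly self-dual.

For the edges, note that

$$u_{i,v}\cdot u_{j,v'}\ \ge\ h_ih_j-\rho s_is_j\ \ge\ -r .$$

The first inequality is tight exactly when $v,v'$ are adjacent or one of the levels is $p$. The middle term equals $-Bz_i\cdot z_j$ if $i-j$ is odd, and $-Bz_{-1-i}\cdot z_j$ if $i-j$ is even. So the second inequality is tight exactly when $|i-j|=1$ or $i=j=0$. ∎

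The regular polygon with $2k+1$ vertices is strongly self-dual with parameter $\cos\frac{\pi}{2k+1}$, and its graph is a cycle. The Lovász polytopes are these polygons and their iterated lifts.

## 2 Analysis of the Relaxation

We now define the weights. On a polygon, all edges get the same weight. Suppose that $K_0$ has weights $w^0_{vv'}$, scaled so that their sum over ordered pairs is $1$. Put

$$c_i=\frac1{D_iD_{i+1}}\qquad(-1\le i\le p-1).$$

Let $C$ be the symmetric matrix indexed by $0,\dots,p$ with $C_{00}=c_{-1}$, with $C_{i,i+1}=C_{i+1,i}=c_i$, and with all other entries zero. Give the pair $u_{i,v},u_{j,v'}$ the weight

$$C_{ij}\,w^0_{vv'},\tag{6}$$

adding up weights when the points of level $p$ are merged into the apex. By Theorem 1.3, these weights are positive precisely on the edges of the graph of $K$.

**Theorem 2.1** *Let $K$ be a Lovász polytope with parameter $r$, weighted as above. Then its vertices are an optimal solution of $(P)$, and $Z_P^*=\frac{1+r}2W_{tot}$. If every lift used to build $K$ has depth at least two, then every optimal solution is the image of this one under a linear isometry.*

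For weights $w$ with degrees $d_u=\sum_vw_{uv}$, and a real function $f$ on the vertices, let

$$Q_r(f)=\sum_{u,v}w_{uv}f(u)f(v)+r\sum_ud_uf(u)^2,$$

where the first sum is over ordered pairs. The theorem follows from the next two lemmas.

**Lemma 2.2** *For a Lovász polytope with parameter $r$, we have $Q_r(f)\ge0$ for all $f$. Equality holds exactly when $f$ is the restriction of a linear function.*

**Lemma 2.3** *Suppose that every lift used to build $K$ has depth at least two. If a symmetric matrix $A$ satisfies $u\cdot Au=1$ for all vertices $u$ of $K$, then $A=I$.*

**Proof of Theorem 2.1.** Let $x_u$ be any unit vectors. Apply Lemma 2.2 to each of their coordinates and add. This gives

$$\sum_{u,v}w_{uv}\,x_u\cdot x_v\ge-r\sum_ud_u=-2rW_{tot}.$$

So the objective of $(P)$ is at most $\frac{1+r}2W_{tot}$. The choice $x_u=u$ attains this bound, because every edge has inner product $-r$.

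In any optimal solution, each coordinate gives equality in Lemma 2.2. Hence $x_u=Lu$ for a linear map $L$. The $x_u$ are unit vectors, so under the assumption on the depths, Lemma 2.3 gives $L^TL=I$. ∎

To prove Lemma 2.2, we first study the levels alone. Let $e_i=\sum_jC_{ij}$ and $\Delta=\mathrm{diag}(e_0,\dots,e_p)$. Thus $e_i=c_{i-1}+c_i$ for $i<p$, and $e_p=c_{p-1}$.

**Lemma 2.4** *For every $x\in\mathbb R^{p+1}$,*

$$x^T(C+r\Delta)x=\sum_{i=0}^{p-1}c_i\sigma_i\sigma_{i+1}\Big(\frac{x_i}{h_i}-\frac{x_{i+1}}{h_{i+1}}\Big)^2.\tag{7}$$

*If $x_p=0$, then also*

$$x^T(r\Delta-\rho C)x=\rho\sum_{i=0}^{p-2}c_is_is_{i+1}\Big(\frac{x_i}{s_i}-\frac{x_{i+1}}{s_{i+1}}\Big)^2.\tag{8}$$

**Proof.** The weights were chosen so that $c_iD_{i+1}=1/D_i=c_{i-1}D_{i-1}$. Therefore, when we combine the two cases of (2), the components along $z_i^\perp$ cancel:

$$c_{i-1}Bz_{i-1}+c_iBz_{i+1}=r\,e_i\,z_i\qquad(0\le i<p).\tag{9}$$

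Recall that $s_{-1}=s_0$ and $\sigma_{-1}=-\sigma_0$. The second coordinate of (9) says that rows $0,\dots,p-1$ of $(C+r\Delta)h$ vanish. Row $p$ vanishes as well, because $\sigma_{p-1}=Bz_p\cdot z_{p-1}=r$. The first coordinate of (9) says that rows $0,\dots,p-1$ of $(r\Delta-\rho C)s$ vanish, where $s_p=0$.

Now let $M$ be any symmetric matrix with $My=0$, where $y$ has no zero entry. Expanding the squares shows that

$$x^TMx=-\sum_{i<j}M_{ij}\,y_iy_j\Big(\frac{x_i}{y_i}-\frac{x_j}{y_j}\Big)^2 .$$

Taking $M=C+r\Delta$ and $y=h$ gives (7). Taking for $M$ the leading $p\times p$ block of $r\Delta-\rho C$, and $y=(s_0,\dots,s_{p-1})$, gives (8). ∎

**Proof of Lemma 2.2.** We use induction on the dimension. The normalized adjacency matrix of a cycle of length $2k+1$ has least eigenvalue $-\cos\frac\pi{2k+1}$, with multiplicity two. The two coordinate functions of the polygon span this eigenspace. This is the base case.

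Let $K$ be a lift of $K_0$, and let $\nu(v)=\sum_{v'}w^0_{vv'}$. Choose eigenfunctions $f_0=1,f_1,f_2,\dots$ of the random walk on $K_0$ that form an orthonormal basis of $L^2(\nu)$. Let $\lambda_0=1,\lambda_1,\lambda_2,\dots$ be their eigenvalues. By induction, every $\lambda_k$ lies in $[-\rho,1]$, and the eigenspace of $-\rho$ consists of the linear functions.

Expand a function on the vertices of $K$ as

$$f(u_{i,v})=\sum_kx^k_i\,f_k(v).$$

Level $p$ is a single vertex, so $x^k_p=0$ for all $k\ge1$. By (6) and orthonormality,

$$Q_r(f)=\sum_k(x^k)^T(\lambda_kC+r\Delta)\,x^k .$$

The term $k=0$ is non-negative by (7). It vanishes exactly when $x^0$ is a multiple of $h$. For $k\ge1$, put $a_k=(\lambda_k+\rho)/(1+\rho)\in[0,1]$, so that

$$\lambda_kC+r\Delta=a_k\,(C+r\Delta)+(1-a_k)\,(r\Delta-\rho C).$$

On vectors with $x_p=0$, the form (7) is positive definite, because $h_p\ne0$. The form (8) is non-negative there, and vanishes exactly on the multiples of $s$. So the $k$th term is non-negative. It vanishes exactly when $x^k=0$, or when $\lambda_k=-\rho$ and $x^k$ is a multiple of $s$.

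Hence $Q_r(f)\ge0$. Equality holds exactly when $f(u_{i,v})=b\,h_i+s_i\,(y\cdot v)$ for some scalar $b$ and vector $y$, that is, when $f$ is linear. ∎

**Proof of Lemma 2.3.** An odd regular polygon has three pairwise non-parallel vertices, and these determine a quadratic form on the plane. For a lift, write

$$A=\begin{pmatrix}A_0&b\\ b^T&a\end{pmatrix}.$$

The apex gives $a=1$. For $i<p$, the vertex $u_{i,v}$ then gives

$$v\cdot A_0v+2\,\frac{h_i}{s_i}\,b\cdot v=1 .$$

Since $p\ge2$, this holds for both $i=0$ and $i=1$, and $h_0,h_1$ have opposite signs. So $b\cdot v=0$ for all $v$, which gives $b=0$. Then $A_0=I$ by induction. ∎

Some condition on the depths is needed for uniqueness. The lift of depth one of a triangle is a regular tetrahedron, and the relaxation for the complete graph on four vertices has many optima.

## 3 Quality of the Rounding

In this section, an *instance* is a Lovász polytope whose lifts all have depth at least two, with the weights of Section 2. By Theorem 2.1, the Gram matrix of an optimal solution is unique, and

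$$E[W]/Z_P^*=R(r).\tag{10}$$

The feasible Gram matrices form a compact set, on which $E[W]$ is continuous. So for each instance, (10) holds up to an arbitrarily small error for every sufficiently accurate solution of $(P)$.

### 3.1 Approaching the constant $\alpha$

**Theorem 3.1** *Fix $\bar r\in(0,1)$. For every sufficiently small $\epsilon>0$ there is an instance with parameter $r\in[\bar r,\bar r+\epsilon]$, with dimension $O(\log\frac1\epsilon)$, and with at most $(\log\frac1\epsilon)^{O(\log\frac1\epsilon)}$ vertices. In particular, there are instances of this dimension and size with $E[W]/Z_P^*\le\alpha+\epsilon$.*

Choose an odd polygon with parameter $\rho_0>\bar r$. In the next two lemmas (3.2 and 3.4), $\rho$ ranges over $[\bar r,\rho_0]$, and all implied constants depend only on this interval. We write $\eta=\rho-r$ for the amount by which a lift lowers the parameter. The theorem follows from the fact that $\eta$ can be prescribed up to a constant factor.

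**Lemma 3.2** *There are constants $c,\xi_0>0$ with the following property. For every $\xi\in(0,\xi_0]$ there is a depth $p\ge2$, with $p=\Theta(\log\frac1\xi)$, such that $c\xi\le\rho-r(\rho,p)\le\xi$. For this depth, $t(\phi_0)=\Theta(1)$.*

**Proof.** Treat $\eta\in(0,\bar r/2]$ as a free variable. Let $\delta=\rho^2-r^2=\Theta(\eta)$ and $\beta=\sqrt{1-\rho^2}$. Substituting $x=\sin\phi$ gives

$$t(\phi)=\int_0^{\sin\phi}\frac{dx}{\sqrt{1-x^2}\,\sqrt{\delta+\beta^2x^2}}\qquad(0\le\phi\le\pi/2).$$

Dropping the factor $\sqrt{1-x^2}$ changes $t(\pi/2)$ by at most

$$\int_0^1\Big(\frac1{\sqrt{1-x^2}}-1\Big)\frac{dx}{\beta x}=O(1).$$

It changes $t(\phi_0)$ by a factor $1+O(\eta)$. Since $\beta^2\sin^2\phi_0/\delta=(1-\rho)/(\rho+r)$, we obtain

$$t(\pi/2)=\frac1{2\beta}\log\frac1\eta+O(1),\qquad t(\phi_0)=\frac a\beta+O(\eta),\qquad\text{where } a=\operatorname{arsinh}\sqrt{\frac{1-\rho}{2\rho}} .$$

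So for small $\eta$, the continuous function $N(\eta)=t(\pi/2)/t(\phi_0)$ equals $\frac1{2a}\log\frac1\eta+O(1)$. If $c$ and $\xi_0$ are small enough, then $N(\xi)\ge5$ and $N(c\xi)\ge N(\xi)+2$. Thus $N(\eta)$ is an odd integer $2p+1\ge5$ for some $\eta\in[c\xi,\xi]$. By (3), this says that $\phi_p=\pi/2$. ∎

**Proof of Theorem 3.1.** Start from the polygon. While the current parameter $\rho$ exceeds $\bar r+\epsilon$, apply the lift given by Lemma 3.2 with $\xi=\min(\xi_0,\rho-\bar r)$. The parameter never falls below $\bar r$.

Each step either lowers the parameter by at least $c\xi_0$, or multiplies $\rho-\bar r$ by at most $1-c$. So there are $O(\log\frac1\epsilon)$ steps, each of depth $O(\log\frac1\epsilon)$. A lift of depth $p$ turns $m$ vertices into $pm+1$, which gives the bound on the size.

For the last statement, take $\bar r=r^*$ and use (10). The function $R$ is smooth and has its minimum at $r^*$, so $R(r)=\alpha+O(\epsilon^2)$. ∎

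Theorem 3.1 proves the conjecture of [7]. Because $\bar r$ is arbitrary, the same family shows that the refined bound for large cuts in [7, Theorem 2.6] is tight throughout its range.

As an illustration, lift the pentagon with depth two. The result has 11 vertices in $\mathbb R^3$, and its graph is the Grötzsch graph. With $\rho=\cos\frac\pi5$, the condition $\phi_2=\pi/2$ reads

$$r\sqrt{\rho-r}+\rho(1+r)\sqrt{1-r}=r\sqrt{1+\rho}.$$

Numerically, $r\approx.7144$ and $E[W]/Z_P^*\approx.8788$.

### 3.2 Repeated rounding

In practice one draws many hyperplanes and keeps the best cut. We show that this can also fail.

**Theorem 3.3** *For all $\epsilon,\gamma>0$ there is an instance on which $\Pr[W>(\alpha+\epsilon)Z_P^*]\le\gamma$.*

Pick a vertex $u$ with probability proportional to $d_u$, and let $\Sigma=E[uu^T]$. We show that the operator norm $\|\Sigma\|$ can be made small, and that this forces the weight of the cut to stay near its mean.

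Under (6), the level $i$ of $u=u_{i,v}$ has probability proportional to $e_i$, and we may take $v$ to be independent of $i$ with law $\nu$. Linear functions on $K_0$ are eigenfunctions with eigenvalue $-\rho\ne1$, so $E[v]=0$. Therefore a lift changes $\Sigma_0$ into the block diagonal matrix

$$\Sigma=\begin{pmatrix}(1-m)\Sigma_0&0\\0&m\end{pmatrix},\qquad m=\frac{\sum_{i=0}^pe_i\sigma_i^2}{\sum_{i=0}^pe_i}.\tag{11}$$

**Lemma 3.4** *For the lift of Lemma 3.2, $m=\Theta(\xi\log\frac1\xi)$.*

**Proof.** We have $|dD/d\phi|\le1$, and hence $|d\log D/dt|\le1$. Consecutive angles $\phi_i$ are at $t$-distance $2t(\phi_0)=\Theta(1)$. So $D$ varies by a bounded factor between them, and $e_i=\Theta(D_i^{-2})$.

For $0\le i\le p$, we have $D_i^2=\delta+\beta^2\sigma_i^2$ and $\sigma_i^2\ge\sigma_0^2=\Theta(\delta)$. Thus $\sigma_i^2=\Theta(D_i^2)$, and the numerator in (11) is $\Theta(p)=\Theta(\log\frac1\xi)$.

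The denominator is $\Theta(\sum_iD_i^{-2})$. This sum is at least $D_0^{-2}=\Theta(1/\xi)$. It is at most a constant times

$$\int_{\phi=-\phi_0}^{\pi/2}\frac{dt}{D^2}=\int_{-\phi_0}^{\pi/2}\frac{d\phi}{(\delta+\beta^2\sin^2\phi)^{3/2}}=O(1/\xi).\qquad∎$$

**Lemma 3.5** *For any weighted graph whose vertices are unit vectors, and any $\tau>0$,*

$$\Pr\big[W>E[W]+3\tau W_{tot}\big]\le\exp\Big(-\frac{\tau^4}{4\|\Sigma\|}\Big).$$

**Proof.** Let the normal $g$ of the hyperplane be a standard Gaussian vector. Let $\chi(a,b)$ equal $1$ when $ab\le0$, and $\max(0,1-\min(|a|,|b|)/\tau)$ otherwise. This function is $1/\tau$-Lipschitz. Define

$$F(g)=\frac1{W_{tot}}\sum_{\{u,v\}\in E}w_{uv}\,\chi(g\cdot u,\ g\cdot v).$$

Then $W\le F(g)W_{tot}$. The term of an uncut edge is positive only if $|g\cdot u|<\tau$ or $|g\cdot v|<\tau$, and this has probability at most $2\tau$. Hence $E[F]\le E[W]/W_{tot}+2\tau$.

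By the Cauchy–Schwarz inequality,

$$|F(g)-F(g')|\le\frac1\tau\sqrt{2\,(g-g')^T\Sigma\,(g-g')} ,$$

so $F$ is $L$-Lipschitz with $L^2=2\|\Sigma\|/\tau^2$. The Gaussian concentration inequality $\Pr[F>E[F]+\tau]\le e^{-\tau^2/(2L^2)}$ completes the proof. ∎

**Proof of Theorem 3.3.** Take $\bar r=r^*$ and a small $\xi\le\xi_0$. Starting from the polygon, apply Lemma 3.2 with this fixed $\xi$ until the parameter lies in $[r^*,r^*+\xi]$. This takes $\Omega(1/\xi)$ lifts. Let $m_1,m_2,\dots$ be their values of $m$. By (11) and Lemma 3.4,

$$\|\Sigma\|\le\max\Big(\max_km_k,\ \prod_k(1-m_k)\Big)\le\max\Big(O\big(\xi\log\tfrac1\xi\big),\ \xi^{\Omega(1)}\Big).$$

This tends to $0$ with $\xi$, while $R(r)$ tends to $\alpha$. Since $Z_P^*\ge W_{tot}/2$, the theorem follows from (10) and Lemma 3.5 with $\tau=\epsilon/12$. ∎

### 3.3 Bounded dimension

The growth of the dimension in Theorem 3.1 cannot be avoided within this family.

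**Theorem 3.6** *For every $n\ge2$ there is $\epsilon_n>0$ such that the parameter $r$ of every $n$-dimensional Lovász polytope satisfies $R(r)\ge\alpha+\epsilon_n$.*

**Proof.** Let $S_n\subset[0,1]$ be the closure of the set of these parameters. We show by induction that $S_n$ contains only algebraic numbers. The set $S_2$ consists of $1$ and the numbers $\cos\frac\pi{2k+1}$.

Suppose that $r(\rho_k,p_k)\to r$, where $\rho_k\in S_{n-1}$. After passing to a subsequence, we may assume that $\rho_k\to\rho\in S_{n-1}$, and that $p_k$ either tends to infinity or equals a constant $p$. In the first case, $r=\rho$ by Lemma 1.2. In the second case, either $r\in\{0,\rho\}$, or continuity of (1) gives $r=r(\rho,p)$.

It remains to see that $r(\rho,p)$ is algebraic when $\rho$ is. By Lemma 1.2, it is the only $r\in(0,\rho)$ for which there are unit vectors $z_i=(s_i,\sigma_i)$ with

$$s_i\ge0,\qquad 0<\sigma_0<\dots<\sigma_p=1,\qquad(1+\rho)\sigma_0^2=\rho-r,\qquad Bz_i\cdot z_{i+1}=r .$$

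By the Tarski–Seidenberg theorem, a real number singled out by polynomial conditions with algebraic coefficients is algebraic.

On the other hand, $r^*=-\cos\theta$, where $\theta\in(0,\pi)$ satisfies $1-\cos\theta=\theta\sin\theta$. If $r^*$ were algebraic, then both $\theta$ and $e^{\sqrt{-1}\,\theta}$ would be algebraic, contrary to Lindemann's theorem. So the compact set $S_n$ does not contain $r^*$, which is the only minimizer of $R$. ∎

## 4 Generalizations

The inequality in Lemma 2.2 did not use convexity, so it applies to arbitrary graphs. Let $G$ be a graph with at least one edge. Let $\rho(G)\in(0,1]$ be the largest $\rho$ for which there are unit vectors with inner product at most $-\rho$ on every edge. The *vector chromatic number* of $G$ is $1+1/\rho(G)$ [8].

The *generalized Mycielskian* $M_p(G)$, also called a cone over $G$ [16], has vertices $(i,v)$ for $0\le i<p$, together with an apex. Its edges are those described in Theorem 1.3. The case $p=2$ is the usual Mycielskian, for which [4] treats the strict variant of the vector chromatic number.

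**Theorem 4.1** *For every graph $G$ with at least one edge and every $p\ge1$, we have $\rho(M_p(G))=r(\rho(G),p)$.*

**Proof.** Write $\rho=\rho(G)$ and $r=r(\rho,p)$, and let $x_v$ be vectors that attain $\rho$. The vectors $(s_ix_v,h_i)$ have inner product at most $-r$ on every edge of $M_p(G)$. So $\rho(M_p(G))\ge r$.

For the converse, the minimax theorem gives non-negative weights $w^0$ on the edges of $G$, with the following properties. They are supported on edges with $x_v\cdot x_{v'}=-\rho$, and they make the $x_v$ an optimal solution of $(P)$.

By strong duality and complementary slackness for $(P)$ [7, Section 3.2], there is a vector $y$ such that $w^0+\mathrm{diag}(y)$ is positive semidefinite and annihilates the Gram matrix of the $x_v$. The diagonal entries of that product give $y_v=\rho\sum_{v'}w^0_{vv'}$. Hence $Q_\rho\ge0$ for these weights.

Discard the vertices of weighted degree zero, and define weights on $M_p(G)$ by (6). The inductive step of Lemma 2.2 shows that $Q_r\ge0$, since that part of the proof used only $\lambda_k\in[-\rho,1]$. So any unit vectors have weighted average inner product at least $-r$ on the edges. Therefore $\rho(M_p(G))\le r$. ∎

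## 5 Concluding Remarks

Two questions about these instances remain open. The first is whether every strongly self-dual polytope has weights that make its vertices optimal. For any such polytope, the point $-ru$ lies in the facet opposite $u$. This gives a random walk on the graph for which the coordinates are eigenfunctions with eigenvalue $-r$. One needs a reversible walk of this kind that has no smaller eigenvalue. Our proof finds one because the levels of a lift form a path, and we see no replacement for this structure in general.

The second question concerns the maximum cut itself. Theorem 3.3 shows that random hyperplanes almost never exceed $(\alpha+\epsilon)Z_P^*$ on suitable Lovász polytopes, but it says nothing about other cuts. If the maximum cuts were also this small, then the instances proposed in [7] would witness the integrality gap as well. The known gap instances [6] rest on isoperimetry for the uniform measure on the sphere. The measure defined by (6) is far from uniform, so a different inequality would be needed. For the integrality gap in a fixed dimension, see Oliveira Filho and Vallentin [5].
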